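# Rounded Budgets: Exact Constrained Decoding at the Cost of Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov model (HMM) can steer a language model by supplying, at every step, the probability that the output will be grammatical and of admissible length. For unambiguous grammars, computing these probabilities throughout a generation of $n$ tokens has required cubic time. This has led to methods that look only a few tokens ahead. We remove the cubic cost while keeping the full look-ahead. For every fixed unambiguous grammar and HMM, we compute all the probabilities online in $O(n^{\omega+\varepsilon})$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. We then show that if length is measured up to a factor $1+\delta$, exact decoding matches the classical cost of parsing up to logarithms. It is near-quadratic for unambiguous grammars and near-linear for deterministic ones. These two decoders are polynomial in the grammar, the HMM, and $1/\delta$. They never exceed the token budget, and they are stable in floating point. The near-linear decoder also enforces budgets on binary-encoded costs, where removing the tolerance is #P-hard.

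## 1 Introduction

A language model that writes code or structured data must follow a grammar and finish within a token budget. Zhang et al. (2023; 2024) impose such a constraint $\mathcal C$ by sampling each token from

$$q(a\mid x_{0:t})\;\propto\;p_{\mathsf{LLM}}(a\mid x_{0:t})\cdot p_{\mathsf{HMM}}(\mathcal C\mid x_{0:t}a). \tag{1}$$

The second factor is the *membership probability* under an HMM distilled from the language model. For regular constraints it can be maintained in linear total time.

Context-free constraints are more expensive. The membership probability is #P-hard for general grammars, and for unambiguous ones a single marginal takes quadratic time (Marzouk & de La Higuera, 2022). Over a whole generation the cost becomes cubic. CTRL-CFG (Anonymous, 2026) identifies this cost as the obstacle and reaches linear time through two concessions. It accepts only LL(1) grammars, and it replaces the membership probability by an upper bound that ignores everything beyond a short window.

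We ask how fast decoding can be with neither concession. Section 3 breaks the cubic bound for all unambiguous grammars, with the constraint unchanged. Section 4 shows that **full look-ahead costs about as much as parsing once the budget has a small tolerance.** We construct a rounded length $\lambda(x)$ between $|x|$ and $(1+\delta)|x|$ and apply the budget to $\lambda$. With $\delta=0.01$, every output is grammatical and within budget, and no grammatical string that uses at most 99% of the budget is excluded. The membership probabilities of this constraint are computed exactly.

| Grammars | Length measure | Earlier bound | This paper | Dependence on grammar and HMM |
|---|---|---|---|---|
| Unambiguous | exact | $O(n^3)$ | $O(n^{\omega+\varepsilon})$, Theorem 1 | treated as fixed |
| Unambiguous | rounded | $O(n^3)$ | $O(n^2\log^2 n)$, Theorem 2 | polynomial |
| Deterministic | rounded | $O(n^3)$, or $O(n^2\log n)$ with FFT | $n\operatorname{polylog} n$, Theorem 3 | polynomial |

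Table 1: **Operations needed to generate $n$ tokens**, for constant $\delta$. The earlier bounds are for exact lengths, and we know of no better ones under rounding.

## 2 Preliminaries

**Notation.** We write $x_{i:j}=x_i\cdots x_{j-1}$ for a span of tokens from the vocabulary $\Sigma$, and $[\![\cdot]\!]$ for an indicator. Logarithms are to base 2. Every word of the language $\mathsf L$ contains $\mathsf{eos}$ exactly once, at its end.

**Grammars.** A grammar $G=(\mathcal N,\Sigma,\mathcal R,S)$ is in Chomsky normal form, with rules $A\to BC$ and $A\to a$ and no useless nonterminals. It is *unambiguous* if no word has two parse trees. In that case no nonterminal derives a string in two ways. A language is *deterministic* if a deterministic pushdown automaton (DPDA) accepts it by empty stack. With the end marker, this covers all LL($k$) and LR($k$) languages (Hopcroft & Ullman, 1979).

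**Hidden Markov models.** For an HMM with $h$ states, let $M_a[z,z']=p(a\mid z)\,p(z'\mid z)$, and let $M_y$ be the product of these matrices along $y$. Let the row vector $\pi(x)$ be the state distribution after $x$. The membership probability of a constraint $\mathcal C\subseteq\mathsf L$ is

$$V(x)=\pi(x)\sum_{y:\,xy\in\mathcal C}M_y\mathbf 1 .$$

We set $V(x)=0$ when $x$ has probability zero.

**Definition 1 (Exact decoder).** *An exact decoder for $\mathcal C$ receives tokens one at a time. Before receiving $x_t$, it outputs $V(x_{0:t}a)$ for all $a\in\Sigma$. Any token with a positive value may come next. The decoder is subtraction-free if it handles probabilities only by adding and multiplying nonnegative numbers, followed by one division per output.*

Running times count arithmetic operations and include precomputation. They exclude calls to the language model, which we assume gives every token positive probability.

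If $V(\epsilon)>0$, sampling from Equation 1 always ends in $\mathcal C$. If moreover $p_{\mathsf{LLM}}=p_{\mathsf{HMM}}$, the normalizer at prefix $x$ equals $V(x)$. The product of the steps then telescopes to the posterior $p_{\mathsf{LLM}}(\cdot\mid\mathcal C)$.

## 3 Exact Lengths in Subcubic Time

**Theorem 1.** *Fix an unambiguous grammar $G$, an HMM, and a number $\mu>\omega$. For every $n$ and every $\Lambda\subseteq\{1,\dots,n\}$, the constraint $\{x\in\mathsf L(G):|x|\in\Lambda\}$ has an exact decoder that uses $O(n^\mu)$ operations.*

With the recently announced bound $\omega\le 9/4$ (OpenAI, 2026), this is $O(n^{2.26})$.

**Contexts.** A *context* for $(j,C)$ is a parse tree with root $S$ and yield $x_{0:j}\,C\,y$, where $y\in\Sigma^*$. We call the leaf $C$ its hole. Using a formal variable $\zeta$ to mark length, define

$$W_A=\sum_{y:\,A\overset{*}{\Rightarrow}y}\zeta^{|y|}M_y,\qquad F_{j,C}=\sum_{\text{contexts for }(j,C)}\zeta^{|y|}M_y\mathbf 1 .$$

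The hole is the root, a right child, or a left child. Hence

$$F_{j,C}=[\![j=0,\,C=S]\!]\,\mathbf 1+\sum_{A\to BC}\sum_{i<j}[\![B\overset{*}{\Rightarrow}x_{i:j}]\!]\,F_{i,A}+\sum_{A\to CD}W_DF_{j,A}. \tag{2}$$

Let $\phi(g)$ be the sum of the coefficients of $\zeta^\ell$ in $g$ over $\ell\in\Lambda$. Cutting the unique parse tree of each completion at position $t$ gives

$$V(x_{0:t}a)=\pi(x_{0:t}a)\sum_{C\to a}\phi(\zeta^{t+1}F_{t,C}). \tag{3}$$

Stack the vectors $F_{j,C}$ into one vector $F_j$. The matrices $W_D$ have no constant term, so we can solve for the last sum in Equation 2. For $j\ge1$ this gives

$$F_j=K\sum_{i<j}E_{ji}F_i . \tag{4}$$

Here $K$ is a fixed matrix of power series. Each $E_{ji}$ is an integer matrix of constant size that becomes known once $x_{0:j}$ has been read.

Equation 4 has quadratically many terms with $n$ coefficients each, which is the source of the cubic cost. We cannot batch it directly into matrix products, because row $j+1$ of $E$ depends on a token chosen after we answer for row $j$.

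**Profiles.** The next $T$ answers turn out to depend on each old series through only $O(T)$ numbers. The entries of $K$ are algebraic functions of the single variable $\zeta$. Their products of degree at most $T$ therefore span a space of dimension $O(T)$, whichever tokens arrive.

**Lemma 1.** *There are linear maps $\mathrm{prof}_T$, for $T\ge1$, from power series to vectors of length $O(T)$, with the following properties.*

1. *$\mathrm{prof}_{T-1}(g)$ is an initial segment of $\mathrm{prof}_T(g)$.*
2. *If $f$ is $\zeta$ or an entry of $K$, then $\mathrm{prof}_{T-1}(fg)$ is a linear function of $\mathrm{prof}_T(g)$, computable in $O(T)$ operations.*
3. *$\phi(g)$ is computable from $\mathrm{prof}_1(g)$ in $O(1)$ operations.*

Algorithm 1 uses short profiles for the near future. It updates longer profiles in batches, once the corresponding rows of $E$ are known. Appendix B.1 proves the lemma and the theorem.

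> **Algorithm 1** $\mathrm{Decode}(t,T)$: handle steps $t,\dots,t+T-1$
>
> **Require:** $T$ a power of two, and $\mathrm{prof}_{3T}(\zeta^tF_i)$ for all $i<t$.
> 1. If $T=1$, output the values for step $t$ (Equations 3 and 4), receive $x_t$, and return.
> 2. Call $\mathrm{Decode}(t,T/2)$ on the truncated profiles.
> 3. Compute $\mathrm{prof}_{2T}(\zeta^tF_j)$ for $t\le j<t+T/2$.
> 4. Compute $\mathrm{prof}_{3T/2}(\zeta^{t+T/2}F_i)$ for all $i<t+T/2$.
> 5. Call $\mathrm{Decode}(t+T/2,T/2)$.

## 4 Decoding with Rounded Budgets

To go faster, we track length less precisely. Rounding the tables afresh at each step would not be enough. Different steps would then refer to different constraints, and Equation 1 would no longer telescope. We instead fix one rounded value for each complete string.

A *cost* assigns to each token a vector $c(a)\in\mathbb Z_{\ge0}^m$ whose first coordinate is 1. It extends additively to strings. The first coordinate is thus the length, and the others can measure quantities such as characters or atomic masses.

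**Definition 2 (Rounding).** *A $\delta$-rounding of $c$ is a map $\lambda$ from the words of $\mathsf L$ of length at most $n$ to $\mathbb Z^m$, such that $c(x)\le\lambda(x)\le(1+\delta)\,c(x)$ in every coordinate. For a set $\Lambda$, the rounded constraint $\mathcal C_{\lambda,\Lambda}$ consists of those words with $\lambda(x)\in\Lambda$.*

For $m=1$ and $\Lambda=\{1,\dots,n\}$ we get

$$\{x\in\mathsf L:|x|\le n/(1+\delta)\}\;\subseteq\;\mathcal C_{\lambda,\Lambda}\;\subseteq\;\{x\in\mathsf L:|x|\le n\}.$$

A minimum length $\ell$ is enforced by requiring $\lambda(x)\ge(1+\delta)\ell$. From now on, $n\ge2$ and $0<\delta\le1$.

### 4.1 Near-Quadratic Time for Unambiguous Grammars

**Rounding rule.** We add lengths up the parse tree. Each node is allowed an error proportional to its *smaller* child.

Let $\eta$ be the largest power of two not exceeding $\delta/(2\log n)$. For $s\ge1$, partition the positive integers into *$s$-cells* as follows. The set $\{1\}$ is a cell, and each range $(2^e,2^{e+1}]$ with $e\ge0$ is cut into consecutive cells of width

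$$\max\{1,\ \eta\cdot\min(2^{\lfloor\log s\rfloor},2^e)\}.$$

Define $s\oplus s'=s+\max J$, where $J$ is the $s$-cell containing $s'$. Then

$$s+s'\;\le\; s\oplus s'\;\le\; s+s'+\eta\min(s,s'). \tag{5}$$

A node that emits a token has value 1. A node whose left and right children have values $s$ and $s'$ has value $s\oplus s'$. We let $\lambda(x)$ be the value of the root.

**Marginalization.** Let $W_A(s)$ be the sum of $M_y$ over the strings $y$ that $A$ derives with value $s$. For a cell $J$, write $W_A(J)=\sum_{s\in J}W_A(s)$. Then $W_A(1)=\sum_{A\to a}M_a$, and for $s>1$,

$$W_A(s)=\sum_{A\to BC}\ \sum_{\substack{s',\ s'\text{-cell }J\\ s'+\max J=s}}W_B(s')\,W_C(J). \tag{6}$$

Let $F_{j,C}(s)$ be the sum of $M_y\mathbf 1$ over the contexts for $(j,C)$ whose root value lies in $\Lambda$ when the hole has value $s$. It vanishes for $s>n$. If $B\overset{*}{\Rightarrow}x_{i:j}$, let $\sigma_{B,i,j}$ be the value of that unique derivation. The case analysis behind Equation 2 now gives

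$$\begin{aligned}F_{j,C}(s)={}&[\![j=0,\,C=S,\,s\in\Lambda]\!]\,\mathbf 1+\sum_{A\to BC}\ \sum_{i:\,B\overset{*}{\Rightarrow}x_{i:j}}F_{i,A}(\sigma_{B,i,j}\oplus s)\\&+\sum_{A\to CD}\ \sum_{s\text{-cells }J}W_D(J)\,F_{j,A}(s+\max J).\end{aligned} \tag{7}$$

The outputs are $V(x_{0:t}a)=\pi(x_{0:t}a)\sum_{C\to a}F_{t,C}(1)$.

**Complexity.** A span of length $j-i$ distinguishes only about $n/(\eta(j-i))$ values of $s$. Summing over $i$ gives a harmonic series, so each token costs near-linear time. Appendix B.2 gives the proof.

**Theorem 2.** *For every unambiguous grammar $G$, the map $\lambda$ is a $\delta$-rounding of length. For every HMM with $h$ states and every $\Lambda\subseteq\{1,\dots,n\}$, the constraint $\mathcal C_{\lambda,\Lambda}$ has a subtraction-free exact decoder that uses $O\big(\delta^{-1}(n^2h^2+nh^3)\,|\mathcal R|\log^2n\big)$ operations.*

### 4.2 Near-Linear Time for Deterministic Grammars

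For near-linear time, we restrict every intermediate value to polylogarithmically many possibilities. The parse tree can be deep, so the additions must be regrouped to keep the errors from accumulating. The regrouping must also suit a decoder that has seen only part of the tree.

**Run trees.** Let $\mathcal D$ be a DPDA with states $Q$ and stack alphabet $\Gamma$. By Appendix A, we may assume that each pair $(q,A)$ of a state and a top symbol does one of three things:

- *push*: replace $A$ by two symbols without reading;
- *pop*: remove $A$ without reading;
- *read*: consume a token and remove $A$.

An accepting run is then a binary tree with the pushes as internal nodes. For a word of length at most $n$, it has at most $2|Q||\Gamma|n+1$ nodes. Let $H=2^R$ be the least power of two above this bound.

**Heavy paths.** The *rank* of a node is its Strahler number. A leaf has rank 0. An internal node has the larger of its children's ranks, plus one if they are equal. The left child is *heavy* if its rank is strictly larger, and otherwise the right child is heavy. The other child is *light*, and its rank is less than its parent's.

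Below each leaf we attach a chain of heavy dummy nodes reaching depth $H$. We write $v{\downarrow}k$ for the node $k$ heavy steps below $v$.

**Rounding rule.** Let $p$ be the least integer with $2^{1-p}\le\delta/(4(R+1)^2)$. Let $\mathrm{up}(s)$ round each coordinate of $s$ up to an integer with at most $p$ significant bits, and put $s\boxplus s'=\mathrm{up}(s+s')$. Define $\nu(d)$ by $2^{\nu(d)}=\gcd(d,H)$.

We sum each heavy path in dyadic blocks aligned to *absolute depth*. Set $\lambda(v)=0$ at depth $H$. For a node $v$ at depth $d<H$, set

$$\begin{aligned}
b_0(v)&=\begin{cases}\mathrm{up}(c(a))&\text{if $v$ reads $a$,}\\ \lambda(\text{light child of }v)&\text{if $v$ is a push,}\\ 0&\text{otherwise,}\end{cases}\\
b_{r+1}(v)&=b_r(v)\boxplus b_r(v{\downarrow}2^r)\qquad\text{for }r<\nu(d),\\
\lambda(v)&=b_{\nu(d)}(v)\boxplus\lambda(v{\downarrow}2^{\nu(d)}).
\end{aligned}\tag{8}$$

Finally, $\lambda(x)$ is the value at the root of the run on $x$.

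**Caching.** The decoder knows the *spine*, which is the path from the root to the leaf about to be read. It does not know which spine edges are heavy, since that depends on future tokens. It does know where the blocks begin and end, because they depend only on depth.

The decoder therefore caches a summary of each dyadic block of the spine, covering all the ways in which heavy paths can cross it. The summary is linear in the weights of the subtree below the block. A parser move changes at most $R+1$ summaries, and a query combines at most $R+1$ of them. Appendix B.3 defines the summaries and proves the following result.

**Theorem 3.** *Fix $m$. Let $\mathcal D$ be a DPDA, let $U\ge n$, and let $c$ be a cost with $m$ coordinates, each at most $U$ per token. The map $\lambda$ of Equation 8 is a $\delta$-rounding of $c$. For every HMM with $h$ states and every box $\Lambda\subseteq[0,n]\times[0,U]^{m-1}$, the constraint $\mathcal C_{\lambda,\Lambda}$ has a subtraction-free exact decoder that uses*

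$$n\cdot\mathrm{poly}(|\mathcal D|,\,|\Sigma|,\,h,\,1/\delta,\,\log U)$$

*operations.*

The automaton need not be aligned with the vocabulary. A DPDA over characters becomes a polynomially larger DPDA over tokens by keeping the unread part of the current token in its state.

### 4.3 Tolerance and Precision

**The tolerance is necessary for general costs.** Counting the subsets of $w_1,\dots,w_k$ with sum at most $U$ is #P-hard (Dyer & Frieze, 1988). Take the language $\{0_1,1_1\}\cdots\{0_k,1_k\}\,\mathsf{eos}$. Give $1_i$ the second cost $w_i$ and every other token the second cost 0. Under the uniform one-state HMM, $(2k+1)^{k+1}V(\epsilon)$ is the number of such subsets.

The problem with $\delta=0$ is therefore #P-hard. So is the problem with $\delta<1/U$, because integrality then makes the rounded and unrounded upper budgets coincide.

**Short numbers suffice.** Membership probabilities can be exponentially small, so an operation count alone does not ensure a fast sampler. Since our two rounded decoders never subtract, it does in their case (Appendix B.4).

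**Corollary 4.** *Let $\mathcal T$ be the operation bound of Theorem 2 or 3. Run that decoder in floating point with $O(\log(\mathcal T/\varepsilon))$-bit mantissas and no underflow or overflow. For every language model, the distribution of the sequence sampled by Equation 1 changes by at most $\varepsilon$ in total variation.*

## 5 Related Work

**Surrogates and budgets.** HMM guidance is due to Zhang et al. (2023; 2024). Marzouk & de La Higuera (2022) compute marginals for unambiguous grammars. Scribner et al. (2026) give an exact decoder for DPDAs, with a stated cubic bound for building its cache. Our starting point is CTRL-CFG (Anonymous, 2026), and Theorem 2 has the same dependence on $h$ and $|\mathcal R|$ as its windowed decoder. Sun & Meel (2026) treat nondeterministic finite automata. Kato & Tarashima (2026) and Collura et al. (2026) enforce token budgets using distances to acceptance, without marginalizing over completions.

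**Parsing.** Equation 2 is a length-marked form of the prefix-probability recurrences of Jelinek & Lafferty (1991) and Stolcke (1995). Valiant (1975) parses in matrix multiplication time when the whole input is available. Dudek & Gawrychowski (2024) reduce online recognition to online matrix–vector multiplication. The schedule of Algorithm 1 follows online multiplication (Fischer & Stockmeyer, 1974). Lemma 1 is what allows it to use ordinary matrix products.

**Rounding in dynamic programs.** The harmonic sum in Theorem 2 comes from Ashvinkumar et al. (2025). They approximate restricted shortest paths in dense acyclic graphs by treating long edges more coarsely. Lampis (2014) studies rounded addition along trees, including its analysis by Strahler number. Bamas et al. (2025) rebalance the trees of a dynamic program to handle side constraints. Equation 8 uses the index pattern of Fenwick (1994), and caching linear maps along a path is familiar from dynamic expression trees (Cohen & Tamassia, 1995).

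Our contribution here is a pair of rounding rules that depend on the final string alone, yet whose exact conditional distributions can be maintained as an arbitrary prefix grows.

## 6 Limitations

The results are theoretical, and we report no experiments. Theorem 1 uses subtraction and unit-cost arithmetic. Its constant depends on the algebraic degree of the series involved and may be very large. We prove no matching lower bound. The polynomial in Theorem 3 has degree eight in $h$, so Theorem 2 is the more plausible one to implement for large HMMs.

A rounded budget cannot in general prescribe one exact length. When the posterior concentrates very close to the budget, the rounded and unrounded posteriors can differ substantially. Exactness always refers to the surrogate, and we do not bound its mismatch with the language model.

## 7 Conclusion

Cubic time is not inherent in HMM-guided decoding with unambiguous grammars. Exact lengths can be handled in matrix multiplication time. With an arbitrarily small constant tolerance on the budget, full look-ahead matches the classical parsing bounds up to logarithmic factors. It remains open whether exact lengths admit near-quadratic time for all unambiguous grammars, and whether Theorem 3 can be made cubic in $h$.

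## References

Anonymous. CTRL-CFG: Tractable constrained decoding with LL(1) grammars. Under review at ICLR 2027, 2026.

V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *SODA*, 2025.

E. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

R. F. Cohen and R. Tamassia. Dynamic expression trees. *Algorithmica*, 13, 1995.

V. Collura, K. Tit, E. Giunchiglia, M. Papadakis, and M. Cordy. Stay within your bounds: Distance-guided decoding for guaranteed context-free grammar compliance. arXiv:2608.28229, 2026.

B. Dudek and P. Gawrychowski. Online context-free recognition in OMv time. In *CPM*, 2024.

M. Dyer and A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17(5), 1988.

D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

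P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3), 1994.

M. Fischer and L. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9(3), 1974.

J. Hopcroft and J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

F. Jelinek and J. Lafferty. Computation of the probability of initial substring generation by stochastic context-free grammars. *Computational Linguistics*, 17(3), 1991.

T. Kasami and K. Torii. A syntax-analysis procedure for unambiguous context-free grammars. *Journal of the ACM*, 16(3), 1969.

Y. Kato and S. Tarashima. TruncProof: A guardrail for LLM-based JSON generation under token-length constraints. arXiv:2605.13076, 2026.

M. Lampis. Parameterized approximation schemes using graph widths. In *ICALP*, 2014.

R. Marzouk and C. de La Higuera. Marginal inference queries in hidden Markov models under context-free grammar constraints. arXiv:2206.12862, 2022.

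OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

M. Scribner, A. Vergari, and V. Belle. Tractable hierarchical control of autoregressive language models. arXiv:2607.20483, 2026.

R. Stanley. *Enumerative Combinatorics, Volume 2*. Cambridge University Press, 1999.

A. Stolcke. An efficient probabilistic context-free parsing algorithm that computes prefix probabilities. *Computational Linguistics*, 21(2), 1995.

J. Sun and K. Meel. Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185, 2026.

L. Valiant. General context-free recognition in less than cubic time. *Journal of Computer and System Sciences*, 10(2), 1975.

H. Zhang, M. Dang, N. Peng, and G. Van den Broeck. Tractable control for autoregressive language generation. In *ICML*, 2023.

H. Zhang, P.-N. Kung, M. Yoshida, G. Van den Broeck, and N. Peng. Adaptable logical control for large language models. In *NeurIPS*, 2024.

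## A Parsers and Transformations

**Online charts.** An *item* is a triple $(A,i,j)$ with $A\overset{*}{\Rightarrow}x_{i:j}$. For an unambiguous grammar, all items can be found online in $O(n^2|\mathcal R|)$ time (Kasami & Torii, 1969).

On receiving $x_{j-1}$, create $(A,j-1,j)$ for every rule $A\to x_{j-1}$. Then, for each new item $(C,k,j)$ and each rule $A\to BC$, scan the stored items $(B,i,k)$ and create $(A,i,j)$. Creating an item twice would exhibit two derivations, so each item is created once. This gives the time bound. The value $\sigma_{A,i,j}$ of Section 4.1 is computed when the item is created.

**Normal form for DPDAs.** To simulate a reading move, push a fresh symbol above the current one. Then read the token while removing that symbol, and record the intended move in the state. It remains to simulate silent replacements of the top symbol. A replacement by three or more symbols is a chain of pushes. A replacement by one symbol is a push followed by a pop.

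Next, find all pairs $(q,A)$ from which the automaton removes $A$ without reading, together with the resulting state. This takes polynomial time by saturation: pops qualify, and a push qualifies if its two symbols qualify in turn. Replace the move at each such pair by a single pop.

Every push in an accepting run now has a token below it. The pushes that share their first token lie on one path and occur with no read between them. If two of them had the same pair $(q,A)$, the automaton would repeat that silent computation forever. So there are at most $|Q||\Gamma|$ pushes per token, and at most $2|Q||\Gamma|n+1$ nodes in total.

## B Proofs

### B.1 Proof of Theorem 1

*Proof of Lemma 1.* The matrices $W_A$ satisfy

$$W_A=\zeta\sum_{A\to a}M_a+\sum_{A\to BC}W_BW_C .$$

Entry by entry, this is a proper algebraic system, so its solution is algebraic over $\mathbb R(\zeta)$ (Stanley, 1999, Sec. 6.6). The entries of $K$ are rational functions of these series and are also algebraic.

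Let $\mathcal A\subseteq\mathbb R[[\zeta]]$ be the $\mathbb R$-algebra generated by $\zeta$ and the entries of $K$. It is a finitely generated domain of transcendence degree one. By Noether normalization (Eisenbud, 1995, Thm. 13.3), it contains a transcendental element $u$ such that $\mathcal A$ is a finitely generated $\mathbb R[u]$-module. This module is torsion-free over a principal ideal domain, so it has a basis $e_1,\dots,e_D$.

Choose $\Delta\ge1$ so that the element $1$, and each product $fe_k$ with $f$ a generator, has coordinates of degree at most $\Delta$ in this basis. All these data depend only on $G$ and the HMM. Define

$$\mathrm{prof}_T(g)=\big(\phi(u^re_k\,g)\big)_{0\le r\le\Delta T,\ 1\le k\le D},$$

ordered by $r$. Linearity and property 1 are immediate. If $fe_k=\sum_{l}\sum_{s\le\Delta}\gamma_{l,s}u^se_l$, then

$$\phi(u^re_k\,fg)=\sum_{l}\sum_{s\le\Delta}\gamma_{l,s}\,\phi(u^{r+s}e_l\,g),$$

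which gives property 2. Expanding $1$ in the basis gives property 3. □

*Proof of Theorem 1.* We maintain the chart, and hence the matrices $E_{ji}$, in $O(n^2)$ total time. Profiles of vectors are taken entrywise.

**Initialization.** Let $T_0$ be the least power of two with $T_0\ge n$. Compute $W_A$, $K$, $F_0$, $u$ and the $e_k$ modulo $\zeta^{n+1}$ in $O(n^2)$ operations. This answers step 0. A further $O(n)$ series multiplications give $\mathrm{prof}_{3T_0}(\zeta F_0)$ in $O(n^2\log n)$ operations. Call $\mathrm{Decode}(1,T_0)$, stopping when the generation ends.

**Line 1.** By linearity we obtain $\mathrm{prof}_3(\zeta^t\sum_{i<t}E_{ti}F_i)$ in $O(n)$ operations. Applying property 2 with $K$ and then with $\zeta$ gives $\mathrm{prof}_1(\zeta^{t+1}F_t)$. Property 3 and Equation 3 give the outputs.

**Line 3.** The rows of $E$ with index below $t+T/2$ are known at this point. Put

$$\Phi_i=\mathrm{prof}_{3T}(\zeta^tF_i)\quad(i<t),\qquad \Phi_j=\mathrm{prof}_{3T-(j-t+1)}(\zeta^tF_j)\quad(t\le j<t+T/2),$$

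padded with zeros to a common length. Every $\Phi_i$ with $i<j$ has order at least $3T-(j-t)$. The sum $\sum_{i<j}E_{ji}\Phi_i$ is therefore a correct profile up to that order. By Equation 4 and property 2, it yields $\Phi_j$ in $O(T)$ operations. All these orders are at least $2T$, as line 3 requires.

It remains to form the sums. The terms with $i<t$ make up one product of an $O(T)\times O(n)$ matrix with an $O(n)\times O(T)$ matrix. This costs $O(nT^{\mu-1})$.

For the other terms, split the range of $j$ in half. Solve the first half recursively, add its contribution to the second half, and solve the second half recursively. When the halves have size $s$, the contribution is a product of an $O(s)\times O(s)$ matrix with an $O(s)\times O(T)$ matrix, which costs $O(Ts^{\mu-1})$. There are $O(T/s)$ such products. Since $\mu>2$, the sum over the powers of two $s\le T$ is $O(T^\mu)=O(nT^{\mu-1})$.

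**Line 4.** By property 2, one fixed $O(T)\times O(T)$ matrix maps $\mathrm{prof}_{2T}(g)$ to $\mathrm{prof}_{3T/2}(\zeta^{T/2}g)$. Its rows are shifts of the coordinates of the elements $\zeta^{T/2}e_k$. Repeated multiplication by $\zeta$ finds these coordinates in $O(T^2)$ operations. Applying the matrix to $O(n)$ profiles at once costs $O(nT^{\mu-1})$.

There are $O(n/T)$ calls with parameter $T$. The total cost is $\sum_T O(n^2T^{\mu-2})=O(n^\mu)$. □

### B.2 Proof of Theorem 2

**Accuracy.** By Equation 5, a tree with $\ell$ tokens has value at least $\ell$. In particular, words longer than $n$ never contribute to Equation 7.

We show by induction that the value is at most $\ell(1+\eta)^{\log\ell}$. This holds for $\ell=1$. Suppose the two children have $\ell_1\le\ell_2$ tokens and corresponding values $s_1,s_2$. Whichever child is on the left, the parent's value is at most

$$(1+\eta)s_1+s_2\le\ell_1(1+\eta)^{\log(2\ell_1)}+\ell_2(1+\eta)^{\log\ell_2}\le\ell(1+\eta)^{\log\ell}.$$

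For $\ell\le n$ we have $(1+\eta)^{\log\ell}\le e^{\delta/2}\le1+\delta$.

**Counting cells.** Every cell is a dyadic interval $(kw,(k+1)w]$ with $w$ a power of two. Fix $s\le n$. Each range $(2^e,2^{e+1}]$ with $e<\lfloor\log s\rfloor$ contains at most $1/\eta$ of the $s$-cells. All later cells have width at least $\eta s/2$. So the number of $s$-cells inside $[1,n]$ is

$$O\big(\eta^{-1}(\log n+n/s)\big). \tag{9}$$

Summed over $s\le n$, this bound is $O(Z)$, where $Z=\eta^{-1}n\log n=O(\delta^{-1}n\log^2n)$.

**Precomputation.** Evaluate Equation 6 by increasing $s$. Form the sum $W_C(J)$ for each dyadic interval from its two halves as soon as they are known. This takes $O(n)$ matrix additions per nonterminal. Each rule meets each pair $(s',J)$ once, so the cost is $O(Zh^3|\mathcal R|)$.

**One step.** Fix $j$. For a rule $A\to BC$ and an item $(B,i,j)$, the corresponding term in the first sum of Equation 7 is constant in $s$ on each $\sigma_{B,i,j}$-cell. It vanishes unless the cell lies inside $[1,n]$.

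For each $C$, keep a binary tree of dyadic intervals, and add each nonzero constant at the node of its cell. Since $\sigma_{B,i,j}\ge j-i$, Equation 9 bounds the number of these vector additions by $O(Z)$ per rule. One downward pass through each tree then gives the first sum for all $s$, with $O(n)$ further additions.

The second sum refers only to arguments larger than $s$, so we evaluate it by decreasing $s$. By Equation 9 it needs $O(Z)$ matrix–vector products per rule. The outputs take $O(h^2)$ operations per terminal rule.

A step thus costs $O(Zh^2|\mathcal R|)$. Adding up $n$ steps, the chart, and the precomputation gives the stated bound. No probabilities are subtracted. □

### B.3 Proof of Theorem 3

**Accuracy.** Without rounding, Equation 8 would add the cost of each token exactly once. All rounding is upward, so $\lambda(x)\ge c(x)$.

A tree of rank $\rho$ has at least $2^\rho$ leaves. For $|x|\le n$, all ranks are therefore at most $R$, and the path from a leaf to the root meets at most $R+1$ heavy paths. On each of them, the leaf's cost passes through at most $R$ roundings in the recurrence for $b$. It passes through at most $R+1$ in the recurrence for $\lambda$, because $\nu$ strictly increases along that recurrence until depth $H$ is reached.

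Including the initial rounding, there are at most $2(R+1)^2$ roundings. Each multiplies by at most $1+2^{1-p}$. Hence $\lambda(x)\le e^{\delta/2}c(x)\le(1+\delta)c(x)$.

Values never decrease on the way to the root, so we discard all values outside $[0,n]\times[0,U]^{m-1}$. This also discards all words longer than $n$. The number of rounded values that remain is $\kappa=O(\delta^{-1}R^2\log U)^m$.

**Labels.** A *label* $(q,z,A,q',z',\rho)$ describes a subtree of rank $\rho\le R$ that removes $A$ and takes the automaton and the HMM from $(q,z)$ to $(q',z')$. There are $N=|Q|^2h^2|\Gamma|(R+1)$ labels. They have the following weighted rules.

- A push from $(q,A)$ to $(q_1,BC)$ gives rules $(q,z,A,q',z',\rho)\to(q_1,z,B,q_2,z_2,\rho_1)\,(q_2,z_2,C,q',z',\rho_2)$ of weight 1. Here $\rho$ is the rank determined by $\rho_1$ and $\rho_2$.
- A pop from $(q,A)$ to $q'$ gives rules $(q,z,A,q',z,0)\to\epsilon$ of weight 1.
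- A read of $a$ from $(q,A)$ to $q'$ gives rules $(q,z,A,q',z',0)\to a$ of weight $M_a[z,z']$.

The ranks in a binary rule identify its heavy child. A root label must contain the initial state and stack symbol, and it is weighted by the initial probability of $z$. The derivations of a word then correspond to its hidden state sequences, and their total weight is its HMM probability.

**Conditioning.** After $x_{0:t}$, run the automaton up to its next read. Let $v_0,\dots,v_D$ be the spine. At each $v_d$ with $d<D$, either the spine goes left and the right subtree has not begun, or it goes right and the left subtree is complete.

For a candidate token $a$, form a weighted grammar with three kinds of nonterminals, each with a definite depth.

- A *spine* nonterminal is a label placed at some $v_d$.
- A *past* nonterminal is a label placed at a node of a complete subtree. It must carry the true rank of that node.
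- A *free* nonterminal is a label together with a depth below $H$.

The rules are copies of the rules above. Children of free nonterminals are free. Children of spine and past nonterminals follow the known shape of the tree, and right children that have not begun are free. A past leaf keeps only the rules emitting its actual token or $\epsilon$. The leaf $v_D$ keeps only the rules emitting $a$.

We also count the dummies $\bot_d$ as free. A leaf rule at depth $d$ has heavy child $\bot_{d+1}$, and the rule $\bot_d\to\bot_{d+1}$ has weight 1 and cost 0.

By determinism, every run on a word beginning with $x_{0:t}a$ has the known partial shape. This grammar therefore describes exactly the completions of $x_{0:t}a$, apart from some that are longer than $n$.

**Tables.** Let $X$ be a nonterminal at depth $d$. Let $W[X,s]$ be the weight of its derivations with $\lambda=s$. For $r\le\nu(d)$, let $P_r[X,Y,s]$ be the weight of its partial derivations with $b_r=s$ whose only unexpanded nonterminal is $Y$, lying $2^r$ heavy steps below $X$.

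We have $W[\bot_H,s]=[\![s=0]\!]$. The entry $P_0[X,\bot_{d+1},s]$ is the total weight of the leaf or dummy rules of $X$ with rounded cost $s$. For all other $Y$,

$$P_0[X,Y,s]=\sum_{\substack{\text{rules of $X$ with heavy child $Y$}\\ \text{and light child $Z$}}}W[Z,s]. \tag{10}$$

Cutting a derivation at the appropriate node of its heavy path, as in Equation 8, gives

$$P_{r+1}[X,Y,s]=\sum_Z\ \sum_{s_1\boxplus s_2=s}P_r[X,Z,s_1]\,P_r[Z,Y,s_2], \tag{11}$$

$$W[X,s]=\sum_Y\ \sum_{s_1\boxplus s_2=s}P_{\nu(d)}[X,Y,s_1]\,W[Y,s_2]. \tag{12}$$

We call an entry *static* if $X$ is free or past. Free entries are computed in advance, by decreasing depth. Past entries are computed once, when their node is completed. For a past $X$, the heavy path is known, so $Y$ is either a dummy or a label at one known node.

Let $\tau_d$ be the vector of entries $W[X,s]$ with $X$ a spine nonterminal at depth $d$. Summing $\tau_0$ over $s\in\Lambda$ and over the weighted root labels gives $p_{\mathsf{HMM}}(x_{0:t}a)\,V(x_{0:t}a)$. The forward algorithm supplies the first factor. So it suffices to compute $\tau_0$.

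**Blocks.** A *block* is an interval $I=[d,e)\subseteq[0,H)$ with $e=d+2^r$ and $2^r\mid d$. It is *closed* if $e\le D$ and *open* if $d\le D<e$.

The entries of $I$ are the $P_r[X,Y,s]$ with $X$ a spine nonterminal at depth $d$, together with $\tau_d$ when $r=\nu(d)$. An entry $P_r[X,Y,s]$ is a *through* entry if $Y$ is a spine nonterminal, and an *exit* entry otherwise.

**Claim 1.** *In each block it suffices to keep $O(NR)$ choices of $Y$, determined by the complete subtrees attached to the spine within that block.*

*Proof.* There are at most $2N+1$ spine or free choices. If $Y$ is past, the heavy path leaves the spine at some $v_i$ with $i\in I$, entering the complete left child $w$. The node of $Y$ is determined by $w$.

The rank of $w$ must exceed that of the light subtree at $v_{i+1}$. This light subtree is fully expanded, and it contains the complete left children of all deeper spine nodes. So the entry is zero unless $w$ has larger rank than every complete left child attached deeper within $I$. This holds however the spine continues below $I$.

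The nodes $w$ that pass this test have strictly decreasing ranks, so there are at most $R+1$ of them. Their list is obtained from the lists for the two halves of $I$ in $O(R)$ time. □

**Claim 2.** *In a closed block $[d,e)$, the through entries are constants, and all other entries are linear forms in $\tau_e$ with nonnegative coefficients. The constants and coefficients depend only on the spine directions and complete left subtrees at $v_d,\dots,v_{e-1}$. They can be computed without subtraction from those of the two halves, in $O(N^4R^2\kappa^3)$ operations.*

*Proof.* We use induction on the size of the block. For size 1, each rule of $X$ has one spine child and one static child. If the spine child is heavy, Equation 10 gives a through entry as a sum of static entries. If it is light, Equation 10 gives an exit entry as a sum of coordinates of $\tau_{d+1}$.

Now let the block have halves $[d,d')$ and $[d',e)$ of size $2^r$. Then $\nu(d')=r$, so the second half expresses $\tau_{d'}$ linearly in $\tau_e$. By substitution, the exit entries of the first half become linear forms in $\tau_e$. Each term of Equation 11 is of one of two kinds.

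- If $Z$ is a spine nonterminal, the term is a through entry of the first half times an entry of the second half. It is a constant if $Y$ is a spine nonterminal, and a linear form otherwise.
- If $Z$ is not a spine nonterminal, then neither is $Y$. The term is an exit entry of the first half times a static entry, and so a linear form.

If the block has size $2^{\nu(d)}$, we also need $\tau_d$. Each term of Equation 12 is either a through entry times a coordinate of $\tau_e$, or an exit entry times a static entry. Both are linear forms.

By Claim 1 there are $O(N^2R\kappa)$ entries, each with at most $N\kappa$ coefficients. The substitution costs $O(N^4R\kappa^3)$. Equations 11 and 12 have $O(N^3R^2\kappa^2)$ terms in all, and each costs $O(N\kappa)$. □

We store these constants and coefficients for every closed block. They are the summaries of Section 4.2.

**Queries.** There is one open block of each size $1,2,\dots,H$. We evaluate their entries numerically, in this order.

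The $P_0$ entries of $[D,D+1)$ are the weights of the rules emitting $a$. For a larger block with halves $[d,d')$ and $[d',e)$, there are two cases.

- If $D<d'$, the first half is open and already evaluated. There are no spine nonterminals at depth $d'$, so Equation 11 needs only these entries and static ones.
- If $D\ge d'$, the second half is open and already evaluated, and its entries include $\tau_{d'}$. The first half is closed. We evaluate its stored forms at $\tau_{d'}$ and apply Equation 11.

Whenever an open block includes $\tau_d$, Equation 12 gives it, because all nonterminals at depth $e>D$ have static tables. The last open block is $[0,H)$, which yields $\tau_0$.

**Updates.** The automaton traverses its run tree depth first. The spine therefore changes by $O(H)$ insertions and deletions of its last edge over the whole generation.

An insertion closes the at most $R+1$ blocks that end at the new depth. We compute their summaries by increasing size, using Claim 2. Any past tables they need are available, since a left subtree is completed before the edge to its right sibling is inserted. A deletion discards those same blocks. By Claim 2, all other summaries remain valid.

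**Total cost.** There are $O(HR)$ static tables, $O(HR)$ summary computations, and $O(n|\Sigma|R)$ evaluations of open blocks. Each costs $O(N^4R^2\kappa^3)$. The total is

$$O\big((H+n|\Sigma|)\,N^4R^3\kappa^3\big).$$

Since $H=O(|Q||\Gamma|n)$ and $R=\log H$, this has the claimed form. □

### B.4 Proof of Corollary 4

Each output $V$ is a ratio of two quantities, both computed from nonnegative inputs by $O(\mathcal T)$ additions and multiplications. Expand either quantity into monomials by distributivity, without collecting terms.

A nonzero monomial describes one hidden state sequence of at most $n$ tokens and, in the numerator, one derivation with any dummy nodes. It therefore has $\mathrm{poly}(\mathcal T)$ factors, each of which passes through $O(\mathcal T)$ operations. With $k$-bit mantissas, rounding multiplies the monomial by a number in $(1\pm2^{1-k})^{\mathrm{poly}(\mathcal T)}$.

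All monomials are nonnegative, so their sum has the same relative error bound, and zero values remain zero. For a suitable $k=O(\log(\mathcal T/\varepsilon))$, every next-token distribution in Equation 1 thus changes by at most $\varepsilon/n$ in total variation. Coupling the two samplers over at most $n$ steps proves the claim. □
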